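\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\def\trace{\mathop{\mathrm{trace}}}
\def\md{M_D}
\def\moff{M_{\mathrm{off}}}
\def\C{\mathbb{C}}
\newtheorem{example}{Example}

\begin{document}
\title{Optimal Error Bounds for Determinant Approximations of Positive-Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest possible error is determined when the determinant of a Hermitian
positive-definite matrix is approximated by that of its $k$ diagonal blocks,
given either an interval for the eigenvalues of the block Jacobi matrix or a
bound on the condition number. The resulting reverse Fischer inequalities hold
for all partitions into $k$ blocks, and are attained whenever the blocks have
equal size. The constants are explicit. They are governed by the scalars that
are sums of $k$ orthogonal projectors, a set that is finite for $k\leq 3$,
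countable for $k=4$, and has an interval in its closure for $k\geq 5$.

The main step is to show that, for every partition and eigenvalue interval,
one block Jacobi spectrum majorizes all others. Hence a single matrix is the
worst case for all odd-order approximations of Ipsen and Lee. For even orders
and $k\geq 5$, the best constant is found in terms of a spectral radius less
than one.
\end{abstract}

\section{Introduction}\label{s_intro}
We determine how far the error bounds of Ipsen and Lee \cite{IL} for
determinant approximations can be improved when the matrix is Hermitian
positive-definite.

Let $M=\md+\moff$ be such a matrix of order $n$, where $\md$ consists of $k$
diagonal blocks, and let $A\equiv\md^{-1}\moff$. Up to sign, $A$ is the block
Jacobi matrix. The approximations to $\ln(\det(M))$ in \cite{IL} are
$$\delta_m\equiv\ln(\det(\md))+\sum_{p=1}^m\frac{(-1)^{p-1}}{p}\trace(A^p),
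\qquad m\geq 1.$$
Since $\trace(A)=0$, the first one is $\delta_1=\ln(\det(\md))$. Suppose that
\begin{equation}\label{e_hyp}
-\alpha\leq\lambda_i(A)\leq\beta,\quad 1\leq i\leq n,\qquad
\mbox{where}\quad 0<\alpha<1,\quad\beta>0.
\end{equation}
Then \cite[\S 2.1]{IL} gives the following reverse of Fischer's inequality
$\det(M)\leq\det(\md)$:
\begin{equation}\label{e_il}
\frac{\det(M)}{\det(\md)}\geq
\exp\left(-\frac{n\max\{\alpha,\beta\}^2}{1-\alpha}\right).
\end{equation}
An easy improvement comes from replacing $\ln(1+x)$ by its chord on
$[-\alpha,\beta]$,
\begin{equation}\label{e_chord}
\frac{\det(M)}{\det(\md)}\geq\left((1+\beta)^t(1-\alpha)^{1-t}\right)^n,
\qquad t\equiv\frac{\alpha}{\alpha+\beta}.
\end{equation}

Neither bound depends on $k$, but the optimal bound does. We show that the
constant in (\ref{e_chord}) is best possible if and only if $t$ belongs to an
explicit closed set $T_k\subset[0,1]$. If $t$ lies in a gap $(t_-,t_+)$ of
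$T_k$, then
\begin{equation}\label{e_best}
\frac{\det(M)}{\det(\md)}\geq
\left((1+\beta)^{t_-}(1+\mu)^{t_+-t_-}(1-\alpha)^{1-t_+}\right)^n,
\end{equation}
where $t_-\beta+(t_+-t_-)\mu-(1-t_+)\alpha=0$, and this constant is best
possible. For $k\geq 4$ there are infinitely many gaps. If, instead of
(\ref{e_hyp}), $M$ has condition number at most $\kappa$, then
\begin{equation}\label{e_ck}
\det(\md)\leq C_k(\kappa)^n\det(M),\qquad
C_k(\kappa)\equiv\max_{t\in T_k}\frac{1+(\kappa-1)t}{\kappa^t},
\end{equation}
again with the best constant. For equally sized blocks we find the exact worst
case of both problems for each $n$.

Two extreme cases are classical. For $k=2$, sharp bounds follow from the
inequality of Bloomfield and Watson \cite{BW} and Knott \cite{Kn}; see also
\cite{An}. When $k$ is unrestricted, Hadamard's inequality and the Schur-Horn
theorem show that the best constants are the one in (\ref{e_chord}) and
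Specht's ratio \cite{Sp}. We know of no earlier determination of the best
constants for a fixed $k\geq 3$. The bounds in \cite{BG} and \cite{BOS} rely
on other data, namely the Frobenius norm and the size of individual elements.

The closest earlier work concerns scalar matrices that are sums of $k$
orthogonal projectors. Kruglyak, Rabanovich and Samoilenko \cite{KRS} found all
such scalars, and $T_k$ consists of 0 and the reciprocals of the non-zero ones.
The same numbers occur in Popa's work on subfactors \cite{Po}. The possible
ranks of the projectors are characterized in the theory of tight fusion frames
\cite{BLR,CFMWZ,FMW}. In our terms, these results decide when (\ref{e_chord})
can hold with equality. They do not identify the worst case when it cannot.
The spectra compatible with given diagonal blocks are described implicitly by
Horn's inequalities \cite{Kl,Ma} and by operator scaling \cite{Fr}. What we add
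is that, under (\ref{e_hyp}), one of these spectra majorizes all others, and
that it has a closed form for equally sized blocks.

\subsection*{Overview}
Worst-case spectra are the subject of \S\ref{s_spec}. After introducing $T_k$
(\S\ref{s_T}), we prove that a worst-case spectrum exists for every partition
(\S\ref{s_any}) and compute it for equally sized blocks (\S\ref{s_equal}).
The error bounds follow in \S\ref{s_bounds}, first for the block diagonal
approximation (\S\ref{s_diag}) and then for higher orders (\S\ref{s_higher}).
In \S\ref{s_comp} we compare them with the bounds in \cite{IL}, and show that
(\ref{e_best}) can fail for non-Hermitian matrices.

\subsection*{Notation}
The partition is $\C^n=\C^{n_1}\oplus\cdots\oplus\C^{n_k}$ with $k\geq 2$;
empty blocks are allowed. The block diagonal part, or pinching, of $X$ is
$X_D$. Real eigenvalues are ordered $\lambda_1(X)\geq\cdots\geq\lambda_n(X)$.
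A non-increasing vector $x$ is majorized by a non-increasing vector $y$ if
$x_1+\cdots+x_r\leq y_1+\cdots+y_r$ for all $r$, with equality for $r=n$.
Projectors are always orthogonal, and $P_W$ is the projector onto $W$. We write
$[X,Y]\equiv XY-YX$, and $X\leq Y$ if $Y-X$ is positive semi-definite.

\section{Worst-Case Spectra}\label{s_spec}
We start by normalizing the problem. For $0\leq t\leq 1$ let
$${\cal X}(t)\equiv\{X=X^*:\ 0\leq X\leq I,\ X_D=tI\}.$$
If $M$ is Hermitian positive-definite and satisfies (\ref{e_hyp}), then
\begin{equation}\label{e_X}
X\equiv\frac{\md^{-1/2}\moff\md^{-1/2}+\alpha I}{\alpha+\beta}\in{\cal X}(t),
\qquad\lambda_i(A)=(\alpha+\beta)\lambda_i(X)-\alpha,
\end{equation}
with $t=\alpha/(\alpha+\beta)$. Conversely, every $X\in{\cal X}(t)$ arises in
this way from the positive-definite matrix $M=(1-\alpha)I+(\alpha+\beta)X$,
for which $\md=I$.

\subsection{Projectors with a Scalar Pinching}\label{s_T}
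Equality holds in (\ref{e_chord}) exactly when $X$ is a projector. We recall
the restriction that this places on $t$. Define
$$\tau_0\equiv 0,\qquad\tau_{j+1}\equiv\frac{1}{k(1-\tau_j)}
\quad\mbox{as long as }\tau_j<1,$$
so that $\tau_1=1/k$ and $\tau_2=1/(k-1)$, and let
$$T_k\equiv\{\tau_j\}_j\cup\{1-\tau_j\}_j\cup\{t:\ kt(1-t)\geq 1\}.$$
Thus $T_2=\{0,\frac12,1\}$ and $T_3=\{0,\frac13,\frac12,\frac23,1\}$. For
$k\geq 4$ the $\tau_j$ increase to $\tau_\infty\equiv\frac12(1-\sqrt{1-4/k})$,
and the third set in the union is $[\tau_\infty,1-\tau_\infty]$. For $k=4$ we
have $\tau_j=j/(2j+2)$. In all cases $T_k$ is closed. Its \textit{gaps}, the
components of $[0,1]\setminus T_k$, are the intervals $(\tau_j,\tau_{j+1})$ and
their images under $t\mapsto 1-t$.

The next lemma and the idea of its proof are from \cite{KRS}.

\begin{lemma}\label{l_krs}
If ${\cal X}(t)$ contains a projector, for some $n\geq 1$ and some partition
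into $k$ blocks, then $t\in T_k$.
\end{lemma}

\begin{proof}
Call such a number $t$ realizable. Replacing $X$ by $I-X$ shows that $1-t$ is
realizable as well. If $t>0$, write the projector as $X=YY^*$ with $Y^*Y=I$.
The block rows of $Y$ satisfy $Y_jY_j^*=tI$, so $P_j\equiv Y_j^*Y_j/t$ are $k$
projectors with sum $t^{-1}I$. Reversing these steps shows that if $k$
projectors sum to $\gamma I$ with $\gamma>0$, then $1/\gamma$ is realizable;
in particular $\gamma\geq 1$.

The projectors $I-P_j$ sum to $(k-1/t)I$. Hence either $t=\tau_1$, or else
$t\geq\tau_2$ and
$$1-\frac{1}{k-1/t}=f(f(t)),\qquad f(t)\equiv 1-\frac{1}{kt},$$
is realizable. So $(\tau_0,\tau_1)$ and $(\tau_1,\tau_2)$ contain no realizable
number. Since $f$ is increasing and $f(\tau_{j+1})=\tau_j$, induction gives the
same for all $(\tau_j,\tau_{j+1})$. The other gaps follow by symmetry.
\end{proof}

\subsection{Blocks of Arbitrary Size}\label{s_any}
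We show that one matrix in ${\cal X}(t)$ maximizes all partial sums of
eigenvalues at the same time.

A \textit{block subspace} is a subspace $E=E_1\oplus\cdots\oplus E_k$ with
$E_j\subset\C^{n_j}$. Sums, intersections and orthogonal complements of block
subspaces are block subspaces, and so are eigenspaces of block diagonal
matrices. For any subspace $W\subset\C^n$ and $0\leq t\leq 1$ define
\begin{eqnarray*}
c(W,E,t)&\equiv&t\dim E+\dim W-\dim(W\cap E)\ =\ \dim(W+E)-(1-t)\dim E,\\
K(W,t)&\equiv&\min_E c(W,E,t),\qquad\qquad K_r(t)\ \equiv\ \max_{\dim W=r}K(W,t),
\end{eqnarray*}
where $E$ ranges over the block subspaces. We call $E$ a \textit{minimizer} if
it attains $K(W,t)$, and we omit $t$ when it is fixed.

\begin{lemma}\label{l_K}
The function $K$ has the following properties.
\begin{enumerate}
\item $K(W+W')+K(W\cap W')\leq K(W)+K(W')$. For fixed $W$, sums and
intersections of minimizers are minimizers, so there is a largest minimizer.
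\item $0\leq K(W')-K(W)\leq\dim W'-\dim W$ if $W\subset W'$.
\item $0\leq K(W)\leq\min\{\dim W,tn\}$ and $K(\C^n)=tn$. For block subspaces,
$K(E)\leq t\dim E$.
\item $K_{n-r}(1-t)=K_r(t)+(1-t)n-r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The second expression for $c$ and the inclusion
$(W\cap W')+(E\cap E')\subset(W+E)\cap(W'+E')$ give
$$c(W+W',E+E')+c(W\cap W',E\cap E')\leq c(W,E)+c(W',E').$$
This proves part 1; for the claim about minimizers take $W'=W$. The
inequalities in part 2 hold for each function $c(\cdot,E)$. Part 3 follows from
$c\geq 0$, $c(W,0)=\dim W$, $c(W,\C^n)=tn$, $c(\C^n,E)\geq tn$ and
$c(E,E)=t\dim E$. Part 4 follows from
$c(W^\perp,E^\perp,1-t)=c(W,E,t)+(1-t)n-\dim W$.
\end{proof}

\paragraph{Generic Subspaces}
We borrow a notion from the representation theory of quivers \cite{Sc}. Say
that $W$ has \textit{type} $(\ell_1,\ldots,\ell_k;w)$ if there is a block
subspace $E$ with $\dim E_j=\ell_j$ and $\dim(W\cap E)\geq w\geq 0$. The
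$r$-dimensional subspaces of a given type form a Zariski closed subset of the
Grassmannian, because this set is the projection of a closed subvariety of a
product of Grassmannians. Call $W$ \textit{generic} if each of its types is a
type of all subspaces of the same dimension. There are finitely many types and
the Grassmannian is irreducible, so the generic subspaces form a non-empty
Zariski open set.

Since $K(W,t)$ is the minimum of $t\sum_j\ell_j+r-w$ over the types of $W$,
\begin{equation}\label{e_gen}
K(W,t)=K_r(t)\quad\mbox{for all }t,\qquad
\mbox{if $W$ is generic of dimension $r$.}
\end{equation}
Let ${\cal G}$ be the set of non-singular matrices in which every subset of
columns spans a generic subspace. It is a finite intersection of non-empty
Zariski open sets, hence dense in $\C^{n\times n}$.

The proof below combines Edmonds' greedy argument for submodular functions
\cite{Ed} with the minimization of the norm of a moment map, as in the work of
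Kirwan \cite{Ki} and Ness \cite{Ne}. Steps 2--4 amount to a direct proof of an
existence criterion of the kind found in \cite{Fr,Kl}.

\begin{theorem}\label{t_any}
For every partition, every $0\leq t\leq 1$ and every $X\in{\cal X}(t)$,
$$\lambda_1(X)+\cdots+\lambda_r(X)\leq K_r(t),\qquad 1\leq r\leq n.$$
There is a matrix $X\in{\cal X}(t)$ for which all $n$ inequalities are
equalities.
\end{theorem}

\begin{proof}
Let $W$ be spanned by orthonormal eigenvectors for the $r$ largest eigenvalues
of $X$. For a block subspace $E$ the projector $P_E$ is block diagonal, so
$\trace(XP_E)=t\dim E$. From $0\leq X\leq I$ follows
$$\trace(XP_W)=\trace(XP_{W\cap E})+\trace(X(P_W-P_{W\cap E}))
\leq t\dim E+r-\dim(W\cap E).$$
This proves the inequalities. To attain them, put $\xi_r\equiv K_r-K_{r-1}$.

\textit{Step 1: Properties of $\xi$.}
Let $G\in{\cal G}$, and let $W_r$ be the span of its first $r$ columns. By
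(\ref{e_gen}), $\xi_r=K(W_r)-K(W_{r-1})$. Lemma \ref{l_K} gives
$0\leq\xi_r\leq 1$ and $\sum_r\xi_r=tn$. Part 1 of the lemma, applied to $W_r$
and the span of columns $1,\ldots,r-1,r+1$, gives $\xi_{r+1}\leq\xi_r$.

For a block subspace $E$ let
$J(G,E)\equiv\{r:\ W_r\cap E\neq W_{r-1}\cap E\}$. If $r\in J(G,E)$ then
$W_r=W_{r-1}+(W_r\cap E)$, so part 1 implies
$\xi_r\leq K(W_r\cap E)-K(W_{r-1}\cap E)$. For all other $r$ the right-hand
side is zero. Summation gives
\begin{equation}\label{e_greedy}
\sum_{r\in J(G,E)}\xi_r\leq K(E)\leq t\dim E.
\end{equation}

\textit{Step 2: Choice of $X$.}
Among the Hermitian matrices with eigenvalues $\xi_1,\ldots,\xi_n$, let $X$
minimize $\|X_D\|_F^2$. It remains to show that $X_D=tI$.

For skew-Hermitian $S$ put $X(\epsilon)\equiv\exp(\epsilon S)X\exp(-\epsilon S)$.
The derivative of $\|X(\epsilon)_D\|_F^2$ at $\epsilon=0$ is
$2\trace(S[X,X_D])$. It vanishes for all $S$, hence $X$ commutes with $X_D$.
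Choose a unitary matrix $U$ whose columns satisfy $Xu_i=\xi_iu_i$ and
$X_Du_i=d_iu_i$, where columns with equal $\xi_i$ are ordered by increasing
$d_i$.

Suppose $X_D\neq tI$. Since $\sum_id_i=tn$, the set $J\equiv\{i:\ d_i>t\}$ is
not empty. The span $E$ of the $u_i$, $i\in J$, is a sum of eigenspaces of
$X_D$, hence a block subspace. Therefore
\begin{equation}\label{e_viol}
\sum_{i\in J}\xi_i=\trace(XP_E)=\trace(X_DP_E)>t\dim E.
\end{equation}

\textit{Step 3: The second derivative.}
Let ${\cal Z}$ be the span of the matrices $u_ju_i^*$ with $i\in J$,
$j\notin J$ and $i<j$. For these pairs $d_i>d_j$ and, by the choice of
ordering, $\xi_i>\xi_j$. We claim that the only $Z\in{\cal Z}$ with $Z_D=0$ is
$Z=0$.

Let $Z=\sum z_{ij}u_ju_i^*\in{\cal Z}$ satisfy $Z_D=0$, and choose
$$S\equiv N-N^*,\qquad N\equiv\sum\frac{z_{ij}}{\xi_i-\xi_j}\,u_ju_i^*.$$
Then $[S,X]=Z+Z^*$ has zero pinching, so
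$X(\epsilon)_D=X_D+\frac12\epsilon^2[S,Z+Z^*]_D+O(\epsilon^3)$. The coefficient
of $\epsilon^2$ in $\|X(\epsilon)_D\|_F^2$ is
$$\trace(X_D[S,Z+Z^*])=\trace([X_D,S](Z+Z^*))
=-2\sum\frac{d_i-d_j}{\xi_i-\xi_j}\,|z_{ij}|^2.$$
It cannot be negative at a minimum, hence $Z=0$.

\textit{Step 4: Perturbation to a generic basis.}
Consider three linear spaces, each containing $I$: the space ${\cal B}$ of block
diagonal matrices, the space ${\cal H}$ of matrices that leave $E$ invariant,
and the space ${\cal R}$ of matrices that leave every
$U_r\equiv\mathrm{span}\{u_1,\ldots,u_r\}$ invariant. In the trace inner
product, Step 3 says that ${\cal B}^\perp\cap{\cal Z}=0$, that is,
${\cal B}+{\cal Z}^\perp=\C^{n\times n}$. The space ${\cal Z}^\perp$ is spanned
by the $u_ju_i^*$ with $i\notin J$ or $j\in J$, which lie in ${\cal H}$, and by
those with $j\leq i$, which lie in ${\cal R}$. Hence
${\cal B}+{\cal H}+{\cal R}=\C^{n\times n}$.

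This means that the map $(B,H,R)\mapsto BHR$ on
${\cal B}\times{\cal H}\times{\cal R}$ has a surjective derivative at $(I,I,I)$.
So the products with non-singular factors fill a neighborhood of $I$. Because
${\cal G}$ is dense, one of them satisfies $G\equiv BHRU\in{\cal G}$. For this
$G$ we have $W_r=BH\,U_r$. The subspace $E'\equiv BE=BHE$ is a block subspace
with $\dim E'=\dim E$, and $W_r\cap E'=BH(U_r\cap E)$. Thus $J(G,E')=J$, and
(\ref{e_greedy}) contradicts (\ref{e_viol}).
\end{proof}

\begin{corollary}\label{c_proj}
If $r=tn$ is an integer and $K_r(t)=r$, then ${\cal X}(t)$ contains a projector.
\end{corollary}

\begin{proof}
The extremal matrix in Theorem \ref{t_any} has eigenvalues in $[0,1]$ and trace
$r$, and its $r$ largest eigenvalues sum to $r$.
\end{proof}

\subsection{Equally Sized Blocks}\label{s_equal}
We compute $K_r(t)$ for equally sized blocks, and show that no partition into
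$k$ blocks exceeds the resulting formula. The first lemma, a Harder-Narasimhan
type argument, reduces the computation to points of $T_k$.

\begin{lemma}\label{l_gap}
For every partition and every subspace $W$, the function $t\mapsto K(W,t)$ is
affine on the closure of each gap of $T_k$.
\end{lemma}

\begin{proof}
The function is the minimum of finitely many affine functions with slopes
$\dim E$. Suppose it has a corner at $t\in(0,1)$; we show that $t\in T_k$. At a
corner there are minimizers of different dimensions. Their intersection and sum
are minimizers $E\subsetneq E'$.

The quotient $E'/E=\bigoplus_jE_j'/E_j$ is a space of dimension $n'\geq 1$ with
$k$ blocks. Its block subspaces are the $F/E$, where $F$ is a block subspace
with $E\subset F\subset E'$. Let $W'\equiv((W\cap E')+E)/E$. Then
$W'\cap(F/E)=((W\cap F)+E)/E$, and $c(W,F)\geq c(W,E)$ implies
$$\dim(W'\cap(F/E))=\dim(W\cap F)-\dim(W\cap E)\leq t\dim(F/E),$$
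with equality for $F=E'$. Hence $K(W',t)=\dim W'=tn'$ in the quotient.
Corollary \ref{c_proj} and Lemma \ref{l_krs} give $t\in T_k$.
\end{proof}

\begin{lemma}\label{l_equal}
Let all blocks have size $n/k$.
\begin{enumerate}
\item If $W$ is generic and $0\leq t\leq 1$, then the largest minimizer $E$
satisfies $\dim E_1=\cdots=\dim E_k$.
\item If $t\in T_k$, then $K_r(t)=\min\{r,tn\}$ for $0\leq r\leq n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be generic of dimension $r$, and let $E$ be its largest minimizer at
$t$. Put $\ell_j\equiv\dim E_j$, $\ell\equiv\dim E$ and $w\equiv\dim(W\cap E)$.

1. All $r$-dimensional subspaces have type $(\ell_1,\ldots,\ell_k;w)$.
Permuting the blocks of $\C^n$ shows that they also have every type obtained by
permuting the $\ell_j$. A block subspace that realizes such a type for $W$ is a
minimizer of dimension $\ell$, so it equals $E$. Hence $\ell_j=\ell/k$ for all
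$j$.

2. The claim is clear for $t=0$, and by part 4 of Lemma \ref{l_K} it is
invariant under $t\mapsto 1-t$. So we may assume that $kt(1-t)\geq 1$, or that
$t=\tau_j$ with $j\geq 1$. Put $s\equiv t$ in the first case and
$s\equiv\tau_{j-1}$ in the second. In both cases
$$s<1,\qquad t(1-s)\geq 1/k.$$
The subspace $E$ is also a minimizer at $s$. Indeed, $E$ has the largest slope
among the minimizers at $t$, so $K(W,\cdot)=c(W,E,\cdot)$ immediately to the
left of $t$, and in the second case Lemma \ref{l_gap} extends this to $[s,t]$.
Thus $s\ell+r-w\leq sn$, or
$$n-\ell-r+w\geq(1-s)(n-\ell).$$
Suppose that $c(W,E,t)<\min\{r,tn\}$. Then $0<\ell<n$ and $w>t\ell$, so
\begin{equation}\label{e_count}
w(n-\ell-r+w)>t(1-s)\,\ell(n-\ell)\geq\ell(n-\ell)/k.
\end{equation}

Now count dimensions. Choose a block subspace whose components have dimension
$\ell/k$, then a $w$-dimensional subspace inside it, and then an
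$r$-dimensional subspace of $\C^n$ containing the latter. These triples form a
variety of dimension
$$\ell(n-\ell)/k+w(\ell-w)+(r-w)(n-r).$$
Every $r$-dimensional subspace occurs in a triple, so this number is at least
$r(n-r)$. That is, $\ell(n-\ell)/k\geq w(n-\ell-r+w)$, contrary to
(\ref{e_count}).
\end{proof}

When $r=tn$, part 2 and Corollary \ref{c_proj} recover the existence of complex
tight fusion frames with equal ranks \cite{CFMWZ,FMW}. We need the lemma for
all $r$.

\paragraph{The Extremal Spectrum}
For $t\in[0,1]$ let $t_-\leq t\leq t_+$ be the nearest points of $T_k$ on
either side, and write $t=(1-\theta)t_-+\theta t_+$. If $t\in T_k$ then
$t_\pm=t$, and we set $\theta\equiv 0$. For $t=\alpha/(\alpha+\beta)$ define
$\mu\equiv(\alpha+\beta)\theta-\alpha$, and
$$\psi(u)\equiv\begin{cases}\beta&\mbox{if }0\leq u<t_-\\
\mu&\mbox{if }t_-\leq u<t_+\\ -\alpha&\mbox{if }t_+\leq u\leq 1,\end{cases}
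\qquad\quad\omega_i\equiv n\int_{(i-1)/n}^{i/n}\psi(u)\,du,\quad 1\leq i\leq n.$$
The integral of $\psi$ is zero, so $\mu$ is the number in (\ref{e_best}). All
but at most two of the $\omega_i$ are equal to $\beta$, $\mu$ or $-\alpha$.

\begin{theorem}\label{t_main}
Let $M$ be Hermitian positive-definite of order $n$, with $k$ diagonal blocks
of any sizes. If (\ref{e_hyp}) holds, then the eigenvalues of $A$ are majorized
by $(\omega_1,\ldots,\omega_n)$.

If all blocks have size $n/k$, then there is such a matrix $M$ with
$\lambda_i(A)=\omega_i$ for all $i$.
\end{theorem}

\begin{proof}
Lemma \ref{l_gap} for a generic subspace, (\ref{e_gen}), and part 3 of Lemma
\ref{l_K} give
$$K_r(t)=(1-\theta)K_r(t_-)+\theta K_r(t_+)
\leq(1-\theta)\min\{r,t_-n\}+\theta\min\{r,t_+n\}.$$
By Lemma \ref{l_equal}, equality holds for equally sized blocks. Multiplying the
right-hand side by $\alpha+\beta$ and subtracting $\alpha r$ yields
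$n\int_0^{r/n}\psi=\omega_1+\cdots+\omega_r$. Now apply Theorem \ref{t_any} and
(\ref{e_X}).
\end{proof}

For a continuous function $g$ on $[-\alpha,\beta]$ put
$$\Gamma_k(g)\equiv\int_0^1g(\psi(u))\,du
=t_-\,g(\beta)+(t_+-t_-)\,g(\mu)+(1-t_+)\,g(-\alpha).$$
Since $\psi$ has at most two jumps,
\begin{equation}\label{e_round}
\left|\sum_{i=1}^ng(\omega_i)-n\Gamma_k(g)\right|\leq 2(\max g-\min g),
\end{equation}
and the left-hand side is zero if $nt_-$ and $nt_+$ are integers.

\begin{corollary}\label{c_convex}
Let $M$ be Hermitian positive-definite with $k$ diagonal blocks, and let
(\ref{e_hyp}) hold. If $g$ is continuous and convex on $[-\alpha,\beta]$, then
$$\sum_{i=1}^ng(\lambda_i(A))\leq\sum_{i=1}^ng(\omega_i)\leq n\Gamma_k(g).$$
For equally sized blocks, one matrix attains the first bound for all $g$. No
constant smaller than $\Gamma_k(g)$ is valid for all $n$.
\end{corollary}

\begin{proof}
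The first inequality follows from majorization \cite[\S II.3]{Bh}, and the second
from Jensen's inequality. The remaining claims follow from Theorem \ref{t_main}
and (\ref{e_round}).
\end{proof}

The following example exhibits a worst-case matrix inside a gap.

\begin{example}\label{ex_3}
Let $k=3$ and $\alpha<\beta<2\alpha$. Then $t_-=1/3$, $t_+=1/2$ and
$\mu=3\alpha-2\beta$. Choose unit vectors $v_1,v_2,v_3\in\mathbb{R}^3$ with
pairwise inner products $\gamma\equiv\beta/\alpha-1$. Let the two columns of
$Y_j$ be an orthonormal basis of $v_j^\perp$, and set
$$Y\equiv\begin{pmatrix}Y_1&Y_2&Y_3\end{pmatrix},\qquad
M\equiv(1-\alpha)I+\alpha Y^*Y.$$
Then $\md=I$, and $YY^*=3I-\sum_jv_jv_j^*$ has eigenvalues
$2+\gamma,2+\gamma,2-2\gamma$. So the eigenvalues of $A$ are
$\beta,\beta,3\alpha-2\beta,-\alpha,-\alpha,-\alpha$, which are the $\omega_i$
for $n=6$.
\end{example}

\section{Optimal Error Bounds}\label{s_bounds}
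We apply the results of \S\ref{s_spec} to the approximations $\delta_m$.

\subsection{Block Diagonal Approximations}\label{s_diag}
We begin with the optimal form of (\ref{e_il}).

\begin{theorem}\label{t_det}
Let $M$ be Hermitian positive-definite of order $n$ with $k$ diagonal blocks.
If (\ref{e_hyp}) holds, then
$$\frac{\det(M)}{\det(\md)}\geq\prod_{i=1}^n(1+\omega_i)\geq
\left((1+\beta)^{t_-}(1+\mu)^{t_+-t_-}(1-\alpha)^{1-t_+}\right)^n.$$
The first bound is attained for equally sized blocks. The constant in the
second is the largest that is valid for all $n$. It equals the constant in
(\ref{e_chord}) if and only if $t\in T_k$.
\end{theorem}

\begin{proof}
Use $\det(M)/\det(\md)=\det(I+A)$ and Corollary \ref{c_convex} with
$g(x)=-\ln(1+x)$. If $t\in T_k$ the two constants coincide. Otherwise
$0<\theta<1$, and strict convexity gives
$g(\mu)<\theta g(\beta)+(1-\theta)g(-\alpha)$, hence
$\Gamma_k(g)<tg(\beta)+(1-t)g(-\alpha)$.
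\end{proof}

Small values of $k$ matter even when there are many blocks. Suppose the blocks
can be colored with $\chi\geq 2$ colors so that distinct blocks of the same
color are not coupled in $M$. Merging the blocks of each color does not change
$\md$, so all our bounds hold with $\chi$ in place of $k$. The checkerboard
matrices in \cite[\S 2.3]{IL} have $\chi=2$. Square zones in the plane that are
coupled across edges and corners have $\chi=4$.

Next we bound the error in terms of the two-norm condition number of $M$. For
$\kappa>1$ and $0\leq t\leq 1$ define
$$\varphi(t)\equiv\ln(1+(\kappa-1)t)-t\ln\kappa,\qquad
\hat\varphi(t)\equiv(1-\theta)\varphi(t_-)+\theta\varphi(t_+).$$
The function $\hat\varphi$ is concave, because it is the pointwise infimum of
the concave function $\varphi$ and the lines that interpolate $\varphi$ at the
ends of a gap.

\begin{theorem}[Condition Number]\label{t_kappa}
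Let $M$ be Hermitian positive-definite of order $n$ with $k$ diagonal blocks.
If $\lambda_1(M)/\lambda_n(M)\leq\kappa$, then
$$\ln\frac{\det(\md)}{\det(M)}\leq n\max_{r=0,\ldots,n}\hat\varphi(r/n)
\leq n\ln C_k(\kappa),$$
with $C_k(\kappa)$ as in (\ref{e_ck}). The first bound is attained for equally
sized blocks. No constant smaller than $C_k(\kappa)$ is valid for all $n$.
\end{theorem}

\begin{proof}
After scaling, $M=U\,\mathrm{diag}(e^{x_1},\ldots,e^{x_n})\,U^*$ with $U$ unitary
and $x\in[0,\ln\kappa]^n$. By the Cauchy-Binet formula, the determinant of each
diagonal block is a non-negative combination of exponentials of linear
functions of $x$. So $\ln(\det(\md))$ is convex in $x$, while $\ln(\det(M))$ is
linear. Hence the maximum of their difference over all $U$ and $x$ is attained
at a matrix $M=I+(\kappa-1)X$, where $X$ is a projector, say of rank $r$.

Differentiating along $\exp(\epsilon S)M\exp(-\epsilon S)$ gives
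$\trace(S[M,\md^{-1}])=0$ for all skew-Hermitian $S$. So $X$ commutes with
$X_D$. The restriction of $X$ to an eigenspace of $X_D$, which is a block
subspace, is a projector with a scalar pinching. By Lemma \ref{l_krs}, all
eigenvalues $d_i$ of $X_D$ lie in $T_k$. Since $\sum_id_i=r$,
\begin{equation}\label{e_phi}
\ln\frac{\det(\md)}{\det(M)}=\sum_{i=1}^n\varphi(d_i)
=\sum_{i=1}^n\hat\varphi(d_i)\leq n\hat\varphi(r/n).
\end{equation}
The second bound follows from $\max\hat\varphi=\ln C_k(\kappa)$.

Now let the blocks have equal size. Given $r$, put $t\equiv r/n$; we construct a
projector that gives equality in (\ref{e_phi}). If $t\in T_k$, then Lemma
\ref{l_equal} and Corollary \ref{c_proj} provide one with $X_D=tI$.

Otherwise let $W$ be generic of dimension $r$, with largest minimizer $E$ at
$t$, and put $\ell\equiv\dim E$ and $w\equiv\dim(W\cap E)$. On $[t_-,t_+]$ the
affine functions $K(W,\cdot)\leq c(W,E,\cdot)$ agree at the interior point $t$,
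so they coincide. Evaluating them at the end points with Lemma \ref{l_equal}
gives
$$t_+\ell=w,\qquad t_-(n-\ell)=r-w.$$
Both numbers are integers, $\ell=\theta n$, and $k$ divides $\ell$ by part 1 of
that lemma. By the previous case there are projectors of orders $\ell$ and
$n-\ell$, each with $k$ equally sized blocks, whose pinchings are $t_+I$ and
$t_-I$. Their direct sum, with corresponding blocks merged, gives equality in
(\ref{e_phi}). The last claim follows from the continuity of $\hat\varphi$ as
$n\to\infty$.
\end{proof}

The function $\varphi$ has its maximum at $t^*\equiv 1/\ln\kappa-1/(\kappa-1)$,
which decreases from $1/2$ to $0$ as $\kappa$ grows. Therefore
$$C_2(\kappa)=\frac{1+\kappa}{2\kappa^{1/2}},\qquad
C_3(\kappa)=\max\left\{C_2(\kappa),\frac{2+\kappa}{3\kappa^{1/3}}\right\},\qquad
C_4(\kappa)=\max_{j\geq 1}\frac{j+2+j\kappa}{(2j+2)\,\kappa^{j/(2j+2)}}.$$
The first constant is the classical one \cite{BW,Kn}. In the last, the maximizing
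$j$ tends to infinity as $\kappa\to 1$.

Specht's ratio is $e^{\varphi(t^*)}$, and it equals $C_k(\kappa)$ exactly when
$t^*\in T_k$. This happens for no $\kappa>1$ if $k=2$, for one value if $k=3$,
and for a sequence of values tending to 1 if $k=4$. If $k\geq 5$ it happens for
all $\kappa$ with $t^*\geq\tau_\infty$. For instance, up to $\kappa\approx 21.8$
the constant for five blocks is the same as the constant for the product of the
diagonal elements.

\subsection{Approximations of Higher Order}\label{s_higher}
The error of $\delta_m$ is a sum over the eigenvalues of $A$,
$$\delta_m-\ln(\det(M))=\sum_{i=1}^ng_m(\lambda_i(A)),\qquad
g_m(x)\equiv\sum_{p=1}^m\frac{(-1)^{p-1}}{p}x^p-\ln(1+x),$$
where, for $x>-1$,
\begin{equation}\label{e_g}
g_m'(x)=-\frac{(-x)^m}{1+x},\qquad
g_m''(x)=\frac{(-x)^{m-1}\,(m+(m-1)x)}{(1+x)^2}.
\end{equation}

\begin{theorem}[Odd Orders]\label{t_odd}
Let $M$ be Hermitian positive-definite of order $n$ with $k$ diagonal blocks.
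If (\ref{e_hyp}) holds and $m$ is odd, then
$$0\leq\delta_m-\ln(\det(M))\leq\sum_{i=1}^ng_m(\omega_i)\leq n\Gamma_k(g_m).$$
For each partition, one matrix satisfying (\ref{e_hyp}) maximizes the error for
all odd $m$ simultaneously. For equally sized blocks its error is
$\sum_ig_m(\omega_i)$.
\end{theorem}

\begin{proof}
By (\ref{e_g}), $g_m$ is convex with minimum $g_m(0)=0$. Apply Corollary
\ref{c_convex}. For an arbitrary partition use the extremal matrix of Theorem
\ref{t_any}, whose spectrum majorizes all others.
\end{proof}

For even $m$ the function $g_m$ is not convex, and majorization does not bound
the error. However, if only a bound on the spectral radius is given, as in
\cite[\S 2.2]{IL}, then Theorem \ref{t_main} still supplies the examples that
determine the constant for $k\geq 5$.

\begin{theorem}[Even Orders]\label{t_even}
Let $M$ be Hermitian positive-definite of order $n$, and let the spectral radius
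of $A$ be at most $\rho$, where $0<\rho<1$. If $m\geq 2$ is even, then
$$|\delta_m-\ln(\det(M))|\leq n\max_{\rho/2\leq b\leq\rho}
\frac{b\,g_m(-\rho)+\rho\,g_m(b)}{\rho+b}.$$
For $k\geq 5$ equally sized blocks, the bound is attained up to an additive term
that is bounded independently of $n$.
\end{theorem}

\begin{proof}
Write $g\equiv g_m$ and $\sigma(x)\equiv(g(x)-g(-\rho))/(x+\rho)$. Then
$\sigma'(x)=h(x)/(x+\rho)^2$, where
$h(x)\equiv(x+\rho)g'(x)-g(x)+g(-\rho)$. We have $h(-\rho)=0$ and
$h'(x)=(x+\rho)g''(x)$. By (\ref{e_g}), $h$ increases on $[-\rho,0]$ and
decreases on $[0,\rho]$. Moreover
$$h(\rho/2)=\int_{-\rho}^{\rho/2}\frac{x^m\,dx}{1+x}
-\frac{3(\rho/2)^{m+1}}{1+\rho/2}
\geq\frac{(\rho/2)^{m+1}}{1+\rho/2}\left(\frac{2^{m+1}+1}{m+1}-3\right)\geq 0.$$
So $\sigma$ is non-decreasing on $(-\rho,\rho/2]$, and attains its maximum over
$(-\rho,\rho]$ at some $b\in[\rho/2,\rho]$. Thus
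$g(x)\leq g(-\rho)+\sigma(b)(x+\rho)$ for $|x|\leq\rho$. Summing over the
eigenvalues of $A$, whose sum is zero, bounds $\delta_m-\ln(\det(M))$ from
above as claimed. The bound from below follows by summing over the eigenvalues
of $-A$, because the power series of $g(x)+g(-x)$ has only non-negative terms.

Finally, apply Theorem \ref{t_main} with $\alpha=\rho$ and $\beta=b$. Here
$1/2\leq t\leq 2/3$, so $kt(1-t)\geq 10/9$ and $t\in T_k$. The bound equals
$n\Gamma_k(g)$, and (\ref{e_round}) completes the proof.
\end{proof}

For $k=2$ and even $m$ we have $\delta_m=\delta_{m+1}$, so Theorem \ref{t_odd}
applies. We have not determined the best constants for even orders when $k=3$
or $k=4$.

\section{Comparison with Bounds for General Matrices}\label{s_comp}
The bounds in \cite{IL} do not require $M$ to be Hermitian. We illustrate the
size of the improvement, and show which part of it depends on this assumption.

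\paragraph{Size of the Improvement}
Table \ref{table_1} lists bounds for $(\delta_1-\ln(\det(M)))/n$ when $t=5/14$.
This number lies in the gap $(1/3,1/2)$ of $T_3$, in the gap $(1/3,3/8)$ of
$T_4$, and in $T_k$ for $k\geq 5$. The last three columns come from Theorem
\ref{t_det} and cannot be lowered. The last one coincides with (\ref{e_chord}).

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\alpha$&$\beta$&bound (\ref{e_il})&$k=3$&$k=4$&$k\geq 5$\\ \hline
0.1&0.18&0.036&0.00782&0.00825&0.00862\\
0.5&0.90&1.620&0.192&0.208&0.216\\
0.9&1.62&26.244&0.960&1.100&1.136\\ \hline
\end{tabular}
\end{center}
\caption{Bounds for the error in $\ln(\det(\md))$, divided by $n$.}\label{table_1}
\end{table}

\paragraph{Real Eigenvalues}
For non-Hermitian matrices with three or more blocks, the set $T_k$ imposes no
restriction. Given any $n$ numbers with sum zero, let $A$ be the companion matrix
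with these eigenvalues. Its non-zero elements lie on the subdiagonal and in the
last column, and its diagonal is zero. Group the indices into three blocks: the
odd indices below $n$, the even indices below $n$, and $n$ itself. Then $A_D=0$,
so $M\equiv I+A$ has $\md=I$.

If $tn$ is an integer, we can take $tn$ eigenvalues equal to $\beta$ and the
others equal to $-\alpha$. Then (\ref{e_chord}), which needs only real
eigenvalues satisfying (\ref{e_hyp}), holds with equality. So (\ref{e_chord})
has the best constant for this larger class of matrices, and (\ref{e_best})
fails for this example if $t\notin T_k$.

\paragraph{Complex Eigenvalues}
Let $M$ be any complex matrix such that $\md$ is non-singular and $A$ has
spectral radius at most $\rho<1$. Take $\ln(\det(M))$ to be the limit of the
$\delta_m$. The bound in \cite[\S 2.2]{IL} for $|\delta_m-\ln(\det(M))|$ is
$-n\rho^m\ln(1-\rho)$, while summing the tail of the series gives the smaller
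bound $n\sum_{p>m}\rho^p/p$.

The latter is optimal within a factor of 4 for all $m\geq 1$. To see this, let
$M$ be a direct sum of $n/3$ matrices of order 3 with unit diagonal and
off-diagonal elements $-\rho/2$. Let the $j$th block collect the $j$th index of
each summand, so that $k=3$ and $\md=I$. Each summand contributes the eigenvalues
$-\rho,\rho/2,\rho/2$ to $A$, hence
$$\delta_m-\ln(\det(M))=\frac n3\sum_{p>m}\frac{\rho^p}{p}
\left(1+2\left(-\frac12\right)^p\right)\geq\frac n4\sum_{p>m}\frac{\rho^p}{p}.$$

\begin{thebibliography}{99}
\bibitem{An} T.~Ando, \textit{Bloomfield-Watson-Knott type inequalities for
eigenvalues}, Taiwanese J. Math., 5 (2001), pp.~443--469.
\bibitem{BG} Z.~Bai and G.~H. Golub, \textit{Bounds for the trace of the inverse
and the determinant of symmetric positive definite matrices}, Ann. Numer. Math.,
4 (1997), pp.~29--38.
\bibitem{Bh} R.~Bhatia, \textit{Matrix Analysis}, Springer, New York, 1997.
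\bibitem{BW} P.~Bloomfield and G.~S. Watson, \textit{The inefficiency of least
squares}, Biometrika, 62 (1975), pp.~121--128.
\bibitem{BLR} M.~Bownik, K.~Luoto, and E.~Richmond, \textit{A combinatorial
characterization of tight fusion frames}, arXiv:1112.3060.
\bibitem{BOS} R.~P. Brent, J.~H. Osborn, and W.~D. Smith, \textit{Bounds on
determinants of perturbed diagonal matrices}, arXiv:1401.7084.
\bibitem{CFMWZ} P.~G. Casazza, M.~Fickus, D.~G. Mixon, Y.~Wang, and Z.~Zhou,
\textit{Constructing tight fusion frames}, Appl. Comput. Harmon. Anal.,
30 (2011), pp.~175--187.
\bibitem{Ed} J.~Edmonds, \textit{Submodular functions, matroids, and certain
polyhedra}, in Combinatorial Structures and Their Applications, Gordon and
Breach, New York, 1970, pp.~69--87.
\bibitem{FMW} M.~Fickus, B.~R. Mayo, and C.~E. Watson, \textit{Certifying the
novelty of equichordal tight fusion frames}, arXiv:2103.03192.
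\bibitem{Fr} C.~Franks, \textit{Operator scaling with specified marginals},
arXiv:1801.01412.
\bibitem{IL} I.~C.~F. Ipsen and D.~J. Lee, \textit{Determinant approximations},
arXiv:1105.0437.
\bibitem{Ki} F.~C. Kirwan, \textit{Cohomology of Quotients in Symplectic and
Algebraic Geometry}, Princeton University Press, 1984.
\bibitem{Kl} A.~A. Klyachko, \textit{Stable bundles, representation theory and
Hermitian operators}, Selecta Math., 4 (1998), pp.~419--445.
\bibitem{Kn} M.~Knott, \textit{On the minimum efficiency of least squares},
Biometrika, 62 (1975), pp.~129--132.
\bibitem{KRS} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samoilenko,
\textit{On sums of projections}, Funct. Anal. Appl., 36 (2002), pp.~182--195.
\bibitem{Ma} P.~Massey, \textit{Non-commutative Schur-Horn theorems and extended
majorization for Hermitian matrices}, arXiv:0712.2246.
\bibitem{Ne} L.~Ness, \textit{A stratification of the null cone via the moment
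map}, Amer. J. Math., 106 (1984), pp.~1281--1329.
\bibitem{Po} S.~Popa, \textit{Relative dimension, towers of projections and
commuting squares of subfactors}, Pacific J. Math., 137 (1989), pp.~181--207.
\bibitem{Sc} A.~Schofield, \textit{General representations of quivers}, Proc.
London Math. Soc., 65 (1992), pp.~46--64.
\bibitem{Sp} W.~Specht, \textit{Zur Theorie der elementaren Mittel}, Math. Z.,
74 (1960), pp.~91--98.
\end{thebibliography}

\end{document}
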